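# Limits of Increasing Iterate Averaging for Saddle-Point Problems: Tight Rates for Non-Extrapolated Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for convex-concave saddle-point problems can keep their $1/T$ rate when later iterates receive more weight. For mirror prox, and for the linesearch primal-dual algorithm of Malitsky and Pock, these guarantees average extrapolated points. We determine what happens in the Euclidean setting when the iterates themselves are averaged.

For the linesearch algorithm with its largest permitted trial stepsize, we construct for each large $T$ a matrix game, of size independent of $T$, and a starting point from which *every* convex combination of the first $T$ iterates has saddle-point residual $\Omega(1/\sqrt T)$. Polynomial weights achieve $O(1/\sqrt T)$ on bounded bilinear problems, so the bound is tight.

For mirror prox with a constant stepsize below $1/L$, we find the worst-case residual, up to constants, for all nondecreasing weights with $w(2t)=O(w(t))$. It is $\Theta(\sqrt{\log T}/T)$ for uniform averaging and $\Theta(1/T)$ for linear and quadratic averaging. For these iterates, increasing weights are therefore strictly better in the worst case.

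## 1 Introduction

We consider the problem
$$\min_{x\in X}\max_{y\in Y}\ \phi(x,y),\tag{1}$$
where $\phi$ is smooth and convex-concave, and $X,Y$ are compact and convex. Kroer [2019] proposed giving iterate $t$ the weight $\tau_tw(t)$, where $\tau_t$ is the stepsize and $w$ is increasing. He applied this to the primal-dual algorithm (PD) of Chambolle and Pock [2011], its linesearch variant PDLS [Malitsky and Pock, 2018], and mirror prox (MP) [Nemirovski, 2004]. With the Euclidean distance, linear and quadratic weights clearly beat uniform weights in his experiments, although his worst-case bounds show no advantage.

Only for PD do the $O(1/T)$ guarantees concern the iterates $(x^t,y^t)$ themselves. For MP, the descent lemma is about the intermediate points. For PDLS, the analyses of Malitsky and Pock [2018] and Gao et al. [2021] average an extrapolation of $x^t$. Kroer's experiments explicitly drop this extrapolation from the average, without a supporting theorem.

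We show that no $O(1/T)$ theorem is possible for this version of PDLS when each linesearch starts from the largest permitted stepsize. The worst-case rate on matrix games is $\Theta(1/\sqrt T)$, and choosing the weights in hindsight does not improve it (Theorems 1 and 2).

For the iterates of MP with stepsize below $1/L$, the $1/T$ rate does extend, but it *requires* increasing weights. For nondecreasing $w$ with $w(2t)=O(w(t))$, the worst-case residual has order
$$\Gamma_w(T)=\frac{\big(\sum_{t=1}^Tw(t)^2/t\big)^{1/2}}{\sum_{t=1}^Tw(t)}\tag{2}$$
(Theorems 3 and 4). The table lists the resulting rates for averages of $(x^t,y^t)$.

| | Uniform weights | $w(t)=t^q$, $q>0$ |
|---|---|---|
| PD (known) | $O(1/T)$ | $O(1/T)$ |
| PDLS, bilinear problems | $\Theta(1/\sqrt T)$ | $\Theta(1/\sqrt T)$ |
| MP, stepsize below $1/L$ | $\Theta(\sqrt{\log T}/T)$ | $\Theta(1/T)$ |

The closest earlier results concern the last iterate of Euclidean MP, whose rate is $\Theta(1/\sqrt T)$ [Golowich et al., 2020, Gorbunov et al., 2022, Cai et al., 2022]. By convexity they give $O(1/\sqrt T)$ for the averages in the last row. We know of no earlier worst-case separation in favor of increasing over uniform weights for a deterministic method on smooth convex-concave problems. An analogous logarithmic separation is known in stochastic strongly convex minimization [Rakhlin et al., 2012, Lacoste-Julien et al., 2012]. Limits on averaging in minimization are studied by Luner and Grimmer [2024] for gradient descent and by Zhu et al. [2026] for the subgradient method.

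Our upper bounds start from inequalities of Malitsky and Pock [2018] and Cai et al. [2022]. Both lower bounds use the slow rotations familiar from Golowich et al. [2020]. In the first, a rotation hides a persistent oscillation from the linesearch. In the second, rotations at logarithmically many speeds press against the boundary of a polytope, and the resulting errors add up in one direction.

## 2 Notation

All spaces are finite-dimensional and Euclidean, and $\Pi$ denotes projection. We use the following conventions.

- $Z=X\times Y$ has diameter $D$, and $z^*=(x^*,y^*)$ is a saddle point with value $\phi^*$.
- The monotone map $F=(\nabla_x\phi,-\nabla_y\phi)$ is $L$-Lipschitz on $Z$.
- Problem (1) is *bilinear* if $\phi(x,y)=\langle Kx,y\rangle$, with $\|K\|\le L$. It is a *matrix game* if, in addition, $X$ and $Y$ are probability simplexes.

The error measure is the saddle-point residual
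$$\epsilon_{\rm sad}(\bar x,\bar y)=\max_{y\in Y}\phi(\bar x,y)-\min_{x\in X}\phi(x,\bar y),$$
which is convex in $(\bar x,\bar y)$. In the lower bounds, the instance and its starting point may depend on the horizon $T$, while $L$ and $D$ stay bounded.

## 3 Algorithms

### 3.1 Averaging schemes

An *increasing averaging scheme* is a nondecreasing sequence $w(1),w(2),\dots>0$. This includes uniform averaging. Its output is
$$\bar z^T=\frac1{S_T}\sum_{t=1}^T\tau_tw(t)\,(x^t,y^t),\qquad S_T=\sum_{t=1}^T\tau_tw(t).$$
We call $w$ *doubling*, with constant $\Lambda$, if $w(2t)\le\Lambda w(t)$ for all $t$. Every $w(t)=t^q$ with $q\ge0$ is doubling. Keeping only the terms with $t\ge T/2$ shows that a doubling scheme satisfies
$$\sum_{t=1}^Tw(t)\ge\frac{Tw(T)}{2\Lambda},\qquad\sum_{t=1}^T\frac{w(t)^2}t\ge\frac{w(T)^2}{2\Lambda^2}.\tag{3}$$

### 3.2 The primal-dual algorithm with linesearch

Algorithm 1 gives PDLS for bilinear problems. Malitsky and Pock allow any first trial in $[\tau_{t-1},\tau_{t-1}\sqrt{1+\theta_{t-1}}]$. We use the upper endpoint throughout.

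**Algorithm 1** (PDLS). *Input:* $(x^0,y^0)\in Z$ and parameters $\tau_0,\beta>0$, $\mu,\delta\in(0,1)$. Set $\theta_0=1$. For $t=1,2,\dots$:

1. Set $x^t=\Pi_X(x^{t-1}-\tau_{t-1}K^\top y^{t-1})$ and $\tau_t=\tau_{t-1}\sqrt{1+\theta_{t-1}}$.
2. Set $\theta_t=\tau_t/\tau_{t-1}$, $\tilde x^t=x^t+\theta_t(x^t-x^{t-1})$ and $y^t=\Pi_Y(y^{t-1}+\beta\tau_tK\tilde x^t)$.
3. Accept if $\sqrt\beta\,\tau_t\|K^\top(y^t-y^{t-1})\|\le\delta\|y^t-y^{t-1}\|$. Otherwise replace $\tau_t$ by $\mu\tau_t$ and return to step 2.

By induction, $\theta_t\le(1+\sqrt5)/2$ and $\tau_t\ge\tau_{\min}:=\min\{\tau_0,\mu\delta/(\sqrt\beta L)\}$. With $M_t=(1+\theta_t)\tau_t$, we have
$$\tau_t\tilde x^t=M_tx^t-\tau_t\theta_tx^{t-1},\qquad\tau_t\theta_t\le M_{t-1}.\tag{4}$$
The inequality is an equality at the first trial.

For any $c>0$, the substitution
$$(x,y,K,\tau_t)\mapsto(cx,\ cy/\sqrt\beta,\ \tau_0\sqrt\beta K,\ \tau_t/\tau_0)\tag{5}$$
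produces a run with $\beta=\tau_0=1$ and multiplies residuals by $c^2\tau_0$. We use this normalization in the proofs.

The next lemma is the basic estimate of Malitsky and Pock, written for an arbitrary comparison point.

**Lemma 1** (Malitsky and Pock [2018]). *Let $\beta=1$ and $(x,y)\in Z$. Put*
$$V_t=\tfrac12\|x^t-x\|^2+\tfrac12\|y^{t-1}-y\|^2,\qquad d_t^2=\|\tilde x^t-x^t\|^2+\|x^{t+1}-\tilde x^t\|^2+\|y^t-y^{t-1}\|^2.$$
*Then for $t\ge1$,*
$$\tau_t\big(\phi(\tilde x^t,y)-\phi(x,y^t)\big)\le V_t-V_{t+1}-\tfrac{1-\delta}2d_t^2.$$

*Proof.* We have
$$\begin{aligned}
\tau_t\langle K^\top y^t,x^{t+1}-x\rangle&\le\langle x^t-x^{t+1},x^{t+1}-x\rangle,\\
\tau_t\langle K\tilde x^t,y-y^t\rangle&\le\langle y^{t-1}-y^t,y^t-y\rangle,\\
\tau_t\langle K^\top y^{t-1},\tilde x^t-x^{t+1}\rangle&\le\langle x^t-\tilde x^t,\tilde x^t-x^{t+1}\rangle,\\
\tau_t\langle K^\top(y^t-y^{t-1}),\tilde x^t-x^{t+1}\rangle&\le\tfrac\delta2\big(\|y^t-y^{t-1}\|^2+\|\tilde x^t-x^{t+1}\|^2\big).
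\end{aligned}$$
The first two lines are projection inequalities, and the fourth follows from the acceptance test. For the third, the vector $x^{t-1}-\tau_{t-1}K^\top y^{t-1}-x^t$ is normal to $X$ at $x^t$. It thus has nonnegative inner product with $\tilde x^t-x^{t+1}=(x^t-x^{t+1})+\theta_t(x^t-x^{t-1})$, and we multiply this inequality by $\theta_t$. Now add the four lines and use $2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2$. ∎

This yields a rate for the non-extrapolated average, with no need for an upper bound on the stepsizes.

**Theorem 1.** *Run PDLS on a bilinear problem in which $X,Y$ lie in balls of radius $R$ about the origin. Every increasing averaging scheme satisfies*
$$\epsilon_{\rm sad}(\bar z^T)\le C\Big(w(T)\Big/\sum_{t=1}^Tw(t)\Big)^{1/2},$$
*where $C$ depends only on $L,R,\tau_0,\beta,\mu,\delta$. For doubling schemes this is $O(1/\sqrt T)$.*

*Proof.* Apply Lemma 1 at $z^*$, and let $\pi_t=\phi(x^t,y^*)-\phi^*\ge0$. By (4), the left side is at least $M_t\pi_t-M_{t-1}\pi_{t-1}$. Summing gives $\sum_td_t^2=O(1)$.

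For every comparison point, $V_t-V_{t+1}\le D\|(x^{t+1}-x^t,y^t-y^{t-1})\|\le\sqrt2Dd_t$. Define the nonnegative errors
$$P_t=\max_y\phi(x^t,y)-\phi^*,\qquad E_t=\phi^*-\min_x\phi(x,y^t).$$
Since $(1+\theta_t)x^t=\tilde x^t+\theta_tx^{t-1}$, Lemma 1 gives
$$(1+\theta_t)P_t+E_t\le\theta_tP_{t-1}+\sqrt2Dd_t/\tau_t.$$
In terms of $Q_t=\sqrt{\tau_t}P_t$, this implies
$$(1+\theta_t)Q_t+\sqrt{\tau_t}E_t\le\theta_t^{3/2}Q_{t-1}+D\sqrt{2/\tau_{\min}}\,d_t.$$
For $0<\theta\le(1+\sqrt5)/2$ we have $\theta^{3/2}/(1+\theta)<0.8$. Hence $Q_t\le0.8\,Q_{t-1}+O(d_t)$, and so $\sum_tQ_t^2=O(1)$. The same inequality then gives $\sum_t\tau_tE_t^2=O(1)$. By convexity and Cauchy–Schwarz,
$$\epsilon_{\rm sad}(\bar z^T)\le\frac{\sum_{t\le T}\tau_tw(t)(P_t+E_t)}{S_T}\le O(1)\,\frac{\big(\sum_{t\le T}\tau_tw(t)^2\big)^{1/2}}{S_T}\le O(1)\sqrt{\frac{w(T)}{S_T}}.$$
Finally, use $\tau_t\ge\tau_{\min}$ and (3). ∎

No choice of weights improves this rate.

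**Theorem 2.** *For all $\tau_0,\beta>0$ and $\mu,\delta\in(0,1)$ there are constants $m,L,T_0,c>0$ with the following property. For every $T\ge T_0$ there are a matrix game, with at most $m$ strategies per player and $\|K\|\le L$, and a starting point, such that the iterates of Algorithm 1 satisfy*
$$\epsilon_{\rm sad}(z)\ge\frac c{\sqrt T}\qquad\text{for all }z\in\operatorname{conv}\{(x^t,y^{t-1}),\,(x^t,y^t):1\le t\le T\}.$$

The proof is in Section 4.1. The theorem covers weights chosen after seeing the run, and both natural ways of pairing the two players' iterates.

On the same run, the average of Malitsky and Pock has residual $O(1/T)$, because it weights the two players differently. By (4), the sum $\sum_{t\le T}\tau_t\tilde x^t$ gives $x^t$ the weight $M_t-\tau_{t+1}\theta_{t+1}$ for $1\le t<T$. This is zero unless iteration $t+1$ backtracks. Theorem 2 shows that some such asymmetry is necessary.

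### 3.3 Mirror prox

With the Euclidean distance, MP is the extragradient method of Korpelevich [1976].

**Algorithm 2** (MP). *Input:* $z^0\in Z$ and stepsize $\tau=\gamma/L$, where $\gamma\in(0,1)$. For $t=1,2,\dots$:

1. Set $\hat z^t=\Pi_Z(z^{t-1}-\tau F(z^{t-1}))$.
2. Set $z^t=(x^t,y^t)=\Pi_Z(z^{t-1}-\tau F(\hat z^t))$.

The classical $O(1/T)$ bound is for averages of $\hat z^t$, whereas we average $z^t$. This makes the restriction $\gamma<1$ necessary: for $\gamma=1$ and $\phi=Lx^2/2$ on $[-1,1]$, the iterate $x^t$ never moves.

We first bound the difference $e_t=\hat z^t-z^t$. The key step (6) is the monotonicity of the tangent residual due to Cai et al. [2022], with a slack term retained.

**Lemma 2.** *The iterates of MP satisfy $\sum_{t\ge1}t\|e_t\|^2\le10D^2/(1-\gamma^2)^2$.*

*Proof.* Put $\hat v_t=z^{t-1}-\hat z^t$ and $v_t=z^{t-1}-z^t=\hat v_t+e_t$. The vectors $\hat c_t=\hat v_t-\tau F(z^{t-1})$ and $c_t=v_t-\tau F(\hat z^t)$ are normal to $Z$ at $\hat z^t$ and $z^t$, respectively. Let $r_t=\tau F(z^t)+c_t$.

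Lipschitz continuity gives $\|r_t-v_t\|\le\gamma\|e_t\|$, and nonexpansiveness of the projection gives $\|e_t\|\le\gamma\|\hat v_t\|$. Thus $\|r_t\|\le3\|\hat v_t\|$. Korpelevich's inequality,
$$\|z^t-z^*\|^2\le\|z^{t-1}-z^*\|^2-(1-\gamma^2)\|\hat v_t\|^2,$$
gives $\sum_t\|\hat v_t\|^2\le D^2/(1-\gamma^2)$.

For $t\ge2$, the four numbers
$$\langle c_{t-1},\hat v_t\rangle,\qquad\langle\hat c_t,e_t\rangle,\qquad-\langle c_t,v_t\rangle,\qquad\tau\langle F(z^{t-1})-F(z^t),v_t\rangle$$
are nonnegative. Adding them gives $\langle r_t,v_t\rangle\le\langle r_{t-1},\hat v_t\rangle+\langle\hat v_t,e_t\rangle$. Therefore
$$\begin{aligned}
\|r_t\|^2&=\|r_t-v_t\|^2+2\langle r_t,v_t\rangle-\|v_t\|^2\\
&\le2\langle r_{t-1},\hat v_t\rangle-\|\hat v_t\|^2-(1-\gamma^2)\|e_t\|^2\\
&\le\|r_{t-1}\|^2-(1-\gamma^2)\|e_t\|^2.
\end{aligned}\tag{6}$$
Multiplying by $t-1$ and summing yields
$$(1-\gamma^2)\sum_t(t-1)\|e_t\|^2\le\sum_t\|r_t\|^2\le\frac{9D^2}{1-\gamma^2}.$$
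Together with $\sum_t\|e_t\|^2\le D^2/(1-\gamma^2)$, this proves the claim. ∎

**Theorem 3.** *MP with any increasing averaging scheme satisfies*
$$\epsilon_{\rm sad}(\bar z^T)\le\frac{LD^2}\gamma\left(\frac{w(T)}{2\sum_{t=1}^Tw(t)}+\frac{4\,\Gamma_w(T)}{1-\gamma^2}\right).$$
*For doubling schemes this is $O(LD^2\,\Gamma_w(T))$, with a constant depending only on $\gamma$ and $\Lambda$.*

*Proof.* For $z=(x,y)\in Z$,
$$\begin{aligned}
\tau\big(\phi(x^t,y)-\phi(x,y^t)\big)&\le\langle r_t,z^t-z\rangle\le\langle v_t,z^t-z\rangle+D\|e_t\|\\
&\le\tfrac12\|z^{t-1}-z\|^2-\tfrac12\|z^t-z\|^2+D\|e_t\|.
\end{aligned}$$
Multiply by $w(t)$ and sum. As in Kroer [2019], summation by parts bounds the distance terms by $w(T)D^2/2$. By Cauchy–Schwarz and Lemma 2,
$$\sum_{t\le T}w(t)\|e_t\|\le\frac{4D}{1-\gamma^2}\Big(\sum_{t\le T}\frac{w(t)^2}t\Big)^{1/2}.$$
Convexity-concavity of $\phi$ gives the first claim, and (3) gives the second. ∎

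This bound is tight for every doubling scheme.

**Theorem 4.** *For all $\gamma\in(0,1)$ and $\Lambda\ge1$ there are $c,T_0>0$ with the following property. Let $w$ be an increasing averaging scheme that is doubling with constant $\Lambda$, and let $T\ge T_0$. There are a bilinear problem with $L=\|K\|=1$, in which $X=Y$ is a polytope in a ball of radius $2$ and dimension $O(\log T)$, and a starting point, for which MP satisfies*
$$\epsilon_{\rm sad}(\bar z^T)\ge c\,\Gamma_w(T).$$

The proof is in Section 4.2. Together, Theorems 3 and 4 identify the doubling schemes that attain the $1/T$ rate.

**Corollary 1.** *Fix $\gamma\in(0,1)$, $L$ and $D$. The worst-case residual of $\bar z^T$ for MP is $\Theta(\sqrt{\log T}/T)$ under uniform averaging, and $\Theta(1/T)$ for $w(t)=t^q$ with $q>0$. A doubling scheme has worst-case residual $O(1/T)$ if and only if there is an integer $k$ with $w(kt)\ge2w(t)$ for all $t$.*

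*Proof.* The two rates follow by evaluating (2). By (3), $\Gamma_w(T)=O(1/T)$ exactly when $\sum_{t\le T}w(t)^2/t\le Cw(T)^2$ for some $C$ and all $T$. This condition implies $w(t)^2\ln k\le Cw(kt)^2$, so any $k\ge e^{4C}$ works.

Conversely, suppose $w(kt)\ge2w(t)$ for all $t$. Then the range $T/k^{j+1}<t\le T/k^j$ contributes at most $4^{-j}(1+\ln k)w(T)^2$ to the sum, and these contributions are summable over $j\ge0$. ∎

We do not know whether the factor $\sqrt{\log T}$ also occurs in matrix games, or in a fixed dimension.

## 4 Lower-bound constructions

Symbols introduced in each subsection are local to it.

### 4.1 Matrix games

We prove Theorem 2. The game has two active parts. The first is a small oscillator with period three. The second is a slow copy of rock-paper-scissors, whose motion keeps the right side of the acceptance test large. As a result, the linesearch keeps accepting stepsizes at which the oscillator does not die out.

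**The game.** By (5), we may take $\beta=\tau_0=1$ and let $X,Y$ be simplexes of fixed total masses $m_x,m_y\ge1$. We first fix a large integer $\kappa$ and then take $T$ large. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the algorithm's parameters, and $\Theta(\cdot)$ denotes a positive quantity. The notation $o(\cdot)$ refers to $T\to\infty$ with $\kappa$ fixed, uniformly in $t\le T$.

The vector $x$ consists of $a\in\mathbb R^4$, $u\in\mathbb R^3$ and $n=\kappa^{10}$ *idle* coordinates. The vector $y$ consists of $b\in\mathbb R^2$, $v\in\mathbb R^3$ and $n$ idle coordinates. Let $J$ be the rock-paper-scissors matrix divided by $\sqrt3$. It is skew-symmetric, annihilates $\mathbf 1$, and rotates the plane $\mathbf 1^\perp$ by a right angle. Set
$$G=\begin{pmatrix}\kappa^3&-\kappa^{-2}&\kappa^4&\kappa^{-2}\\ \kappa^{-1}&\kappa&\kappa^4&0\end{pmatrix},\qquad q=(-1,1,1,-1),\qquad\omega=\frac1{\kappa^2\sqrt T},\qquad\eta=\frac{\delta\omega}{10\kappa^7},$$
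$$\phi(x,y)=\langle Ga,b\rangle+\eta\langle q,a\rangle\frac{\mathbf 1^\top y}{m_y}-\eta(b_1+b_2)\frac{\mathbf 1^\top x}{m_x}+\omega\langle Ju,v\rangle.$$
This is bilinear, and $\|K\|\le2\kappa^4$ for large $T$. On the affine hulls of the simplexes,
$$\begin{aligned}
K^\top y&=(G^\top b+\eta q,\ -\omega Jv,\ 0)-\tfrac\eta{m_x}(b_1+b_2)\mathbf 1,\\
Kx&=(Ga-\eta\mathbf 1,\ \omega Ju,\ 0)+\tfrac\eta{m_y}\langle q,a\rangle\mathbf 1.
\end{aligned}\tag{7}$$
Start from $a=b=0$ and $u=v=\frac16\mathbf 1+u_\perp$, where $u_\perp\perp\mathbf 1$ has norm $1/10$. Spread the remaining mass evenly over the idle coordinates.

Write $A=a/\eta$ and $B=b/\eta$. An *update* is the computation of some $x^t$, or of a trial value of $y^t$, with $t\le T$. Call an update *regular* if both of the following hold:

- All stepsizes used so far, including the current one, lie in $[\mu/5,8]$.
- All entries of $A$ and $B$ in the previously completed iterates are at most $2\kappa^3$.

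**Lemma 3.** *Regular updates have the form*
$$A^t=\big[A^{t-1}-\tau_{t-1}(G^\top B^{t-1}+q)+O(\kappa^{-3})\big]_+,\tag{8}$$
$$B^t=\big[B^{t-1}+G(M_tA^t-\tau_t\theta_tA^{t-1})-\tau_t\mathbf 1+O(\kappa^{-3})\big]_+.\tag{9}$$
*Suppose a regular trial has $\|B^t\|_\infty\le100\kappa^3$, and put $\Delta=|B_1^t+B_2^t-B_1^{t-1}-B_2^{t-1}|$. For a constant $C=O(1)$, the trial is accepted if $\Delta\le\kappa^3-C\kappa$ and rejected if $\Delta\ge\kappa^3+C\kappa$.*

*Proof.* We use induction over updates, and also show that the idle coordinates and those of $u,v$ remain at least $1/(4n)$.

Projection onto a simplex subtracts a scalar $\nu$ from every coordinate and takes positive parts. We may therefore drop the final multiples of $\mathbf 1$ in (7) when projecting. The step before projection is then zero on the idle coordinates, $O(\omega)$ with zero sum on $u$ or $v$, and $O(\kappa^7\eta)$ on $a$ or $b$.

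At $\nu=0$, the total mass after taking positive parts is off by $O(\kappa^7\eta)$. For $|\nu|\le1/(8n)$, only coordinates of $a$ or $b$ can be clipped, so the mass decreases in $\nu$ at rate at least $n$. Hence $\nu=O(\kappa^{-3}\eta)$, which proves (8) and (9).

All $n+3$ unclipped coordinates of a player receive the same shifts $\nu$, and the mass in $a$ or $b$ is $o(1)$. By conservation of mass, the idle coordinates and the means of $u,v$ are within $o(1)$ of their initial values.

Now identify $\mathbf 1^\perp$ with $\mathbb C$, so that $J$ is multiplication by $i$. The components in this plane are bounded and satisfy
$$u_\perp^{t+1}=u_\perp^t+i\omega\tau_tv_\perp^t,\qquad v_\perp^t=v_\perp^{t-1}+i\omega\tau_t\tilde u_\perp^t,\qquad\tilde u_\perp^t=u_\perp^t+O(\omega).$$
Consequently,
$$u_\perp^{t+1}\pm v_\perp^t=(1\pm i\omega\tau_t)(u_\perp^t\pm v_\perp^{t-1})+O(\omega^2).$$
The moduli of these two combinations start at $1/5+O(\omega)$ and $O(\omega)$, and they change by $O(\omega^2)$ per iteration. Since $\omega+T\omega^2=O(\kappa^{-2})$, each of $|u_\perp^t|$, $|v_\perp^t|$ and $|\tilde u_\perp^t|$ equals $1/10+O(\kappa^{-2})$. As $1/10<1/6$, the induction closes.

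For the acceptance test, the third column of $G$ contributes $\kappa^8\Delta^2$ to $\|G^\top(B^t-B^{t-1})\|^2$, and the other columns contribute $O(\kappa^{12})$. The remaining terms in (7) change $K^\top(y^t-y^{t-1})$ by $o(\eta)$. Thus
$$\eta^{-2}\|K^\top(y^t-y^{t-1})\|^2=\kappa^8\Delta^2+O(\kappa^{12}).$$
On the other side,
$$\|y^t-y^{t-1}\|^2=\tau_t^2\omega^2|\tilde u_\perp^t|^2+\eta^2\|B^t-B^{t-1}\|^2+(n+3)\nu^2,$$
so
$$\delta^2(\tau_t\eta)^{-2}\|y^t-y^{t-1}\|^2=\kappa^{14}+O(\kappa^{12}).$$
The test therefore compares $\Delta^2$ with $\kappa^6+O(\kappa^4)$, as claimed. ∎

**Lemma 4.** *All updates are regular. For $0\le t\le T$ we have $A_3^t=0$, $A_4^t\le8$, and the following values.*

| $t\bmod3$ | $A_1^t$ | $A_2^t$ | $B_1^t$ | $B_2^t$ | range of $\tau_t$ |
|---|---|---|---|---|---|
| 1 | $\Theta(1)$ | $0$ | $\Theta(\kappa^3)$ | $0$ | $[\mu/5,1]$ |
| 2 | $0$ | $\Theta(\kappa)$ | $0$ | $\Theta(\kappa^2)$ | $[\mu/5,2]$ |
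| 0 | $0$ | $0$ | $0$ | $0$ | $[\mu/5,4]$ |

*Proof.* We follow one cycle, starting from the last row with the additional bound $A_4\le3$. These conditions hold at $t=0$. They contain no hidden constants, so the estimates below are uniform over cycles.

Each first trial lies in $[\tau_{t-1},2\tau_{t-1}]$, and $M_t=\Theta(1)$ in regular updates. The vector in (8) is
$$G^\top B+q=\big(\kappa^3B_1+\kappa^{-1}B_2-1,\ \ -\kappa^{-2}B_1+\kappa B_2+1,\ \ \kappa^4(B_1+B_2)+1,\ \ \kappa^{-2}B_1-1\big).$$
Its third entry is at least $1$, so $A_3$ stays zero.

*Case $t\equiv1$.* Here $B^{t-1}=0$. Hence $A_1^t=\tau_{t-1}+O(\kappa^{-3})$, $A_2^t=0$ and $A_4^t\le8$. For any trial $\tau_t\in[\mu/5,8]$, equation (9) gives $B_2^t=0$ and
$$B_1^t=\kappa^3M_tA_1^t-\tau_t+O(\kappa^{-2})=\kappa^3\tau_t(\tau_{t-1}+\tau_t)+O(1)\le100\kappa^3.\tag{10}$$
Since $\mu/5\le\tau_{t-1}\le4$, Lemma 3 shows that trials with $\tau_t\ge1$ are rejected and trials with $\tau_t\le1/5$ are accepted. So no trial falls below $\mu/5$, and the accepted stepsize is at most $1$. For that stepsize, $B_1^t=\Theta(\kappa^3)$ and $B_1^t\le\kappa^3+C\kappa$.

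*Case $t\equiv2$.* The first, second and fourth entries of $G^\top B^{t-1}+q$ are $\Theta(\kappa^6)$, $-\Theta(\kappa)$ and $\Theta(\kappa)$. Hence $A_1^t=A_4^t=0$ and $A_2^t=\Theta(\kappa)$.

At the first trial, $\tau_t\theta_t=M_{t-1}$. By (10), the first entry inside the brackets in (9) is at most
$$B_1^{t-1}-\kappa^3M_{t-1}A_1^{t-1}-\tau_t+O(\kappa^{-2})=-\tau_{t-1}-\tau_t+O(\kappa^{-2})<0.$$
Thus $B_1^t=0$, while
$$B_2^t=\kappa M_tA_2^t-\tau_t+O(\kappa^{-1})=\Theta(\kappa^2).\tag{11}$$
Now $\Delta=B_1^{t-1}-B_2^t\le\kappa^3+C\kappa-\Theta(\kappa^2)$, so the first trial is accepted.

*Case $t\equiv0$.* The first, second and fourth entries of $G^\top B^{t-1}+q$ are $\Theta(\kappa)$, $\Theta(\kappa^3)$ and $-1$. Hence $A_1^t=A_2^t=0$ and $A_4^t\le3$. At the first trial, the entries inside the brackets in (9) are
$$-\tau_t+O(\kappa^{-1})\qquad\text{and}\qquad B_2^{t-1}-\kappa M_{t-1}A_2^{t-1}-\tau_t+O(\kappa^{-3}).$$
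Both are negative, the second by (11). Thus $B^t=0$ and $\Delta=O(\kappa^2)$, and the first trial is accepted. This completes the cycle. ∎

*Proof of Theorem 2.* Let $x^\circ$ have $a=(0,0,0,1)$, and let $y^\circ$ have $b=(1/4,1/4)$. In both, put the remaining mass on idle coordinates. For $1\le t\le T$ and $s\in\{t-1,t\}$,
$$\frac{\phi(x^t,y^\circ)-\phi(x^\circ,y^s)}\eta\ge\frac12+\frac{\kappa^3A_1^t+(\kappa-\kappa^{-2})A_2^t}4-\kappa^{-2}B_1^s-o(1).$$
If $t\equiv0$, then $B_1^s=0$. Otherwise the second term on the right is $\Omega(\kappa^2)$, while $\kappa^{-2}B_1^s\le2\kappa$. In both cases the right side is at least $1/4$.

The left side is linear in $(x^t,y^s)$. Every point of the convex hull therefore has residual at least $\eta/4=\delta/(40\kappa^9\sqrt T)$. Undoing (5) changes only the constants. ∎

### 4.2 Bilinear problems over polytopes

We prove Theorem 4. Take $K$ skew-symmetric, $X=Y$ and $x^0=y^0$. Then $x^t=y^t$ for all $t$, and
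$$\hat x^t=\Pi_X(x^{t-1}+\gamma Kx^{t-1}),\qquad x^t=\Pi_X(x^{t-1}+\gamma K\hat x^t),\qquad\epsilon_{\rm sad}(x,x)=2\max_{y\in X}\langle Kx,y\rangle.\tag{12}$$
As in interpolation arguments [Taylor et al., 2017], we prescribe the trajectory and its normal vectors first and define $X$ afterwards.

Constants in $O(\cdot)$ depend only on $\gamma$. Fix a small $\eta\in(0,1)$ depending on $\gamma$. Then fix $N_0$, a large power of $8$ depending on $\gamma$ and $\Lambda$, and assume $T\ge2N_0$.

**Time scales.** Let $\mathcal N_0$ be the set of powers of $8$ in $[N_0,T/2]$, and put
$$W^2=\sum_{N\in\mathcal N_0}w(N)^2,\qquad\rho_N=\frac{w(N)}W,\qquad\mathcal N=\{N\in\mathcal N_0:\rho_N\ge1/N\}.$$
The intervals $(N,16N]$ with $N\in\mathcal N_0$ cover $(N_0,T]$, and $w(16N)\le\Lambda^4w(N)$. Also $\sum_{N\in\mathcal N_0}N^{-2}\le1/2$. It follows that
$$w(T)\le\Lambda^4W,\qquad\sum_{t\le T}\frac{w(t)^2}t\le(1+\ln N_0+3\Lambda^8)W^2,\qquad\frac12\le\sum_{N\in\mathcal N}\rho_N^2\le1.\tag{13}$$

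**The trajectory.** We identify $\mathbb C$ with the Euclidean plane. A point $x$ has one complex coordinate $\zeta$, and two complex coordinates $u_N,p_N$ for each $N\in\mathcal N$. The map $\gamma K$ multiplies

- $\zeta$ by $i\gamma$,
- $u_N$ by $i\omega_N$, where $\omega_N=1/(2\sqrt N)$,
- $p_N$ by $i/(3N)$.

Thus $K$ is skew-symmetric, and $\|K\|=1$ for large $N_0$. The starting point is $\zeta=0$, $u_N=\rho_N$, $p_N=\rho_Ne^{-i}$.

The rotation $u_N$ places $\hat x^t$ slightly outside the path of the iterates. The slower coordinate $p_N$ keeps successive turns of this spiral in convex position. The coordinate $\zeta$ collects the error.

Define
$$f(\sigma)=e^{-\sigma/8},\qquad h(\sigma)=\cos(1-\sigma/3),\qquad\alpha(\sigma)=-f'(\sigma)/h'(\sigma).$$
For $\sigma\in[1,2]$ we have $0.4\le\alpha(\sigma)\le1.2$. The function $g_\sigma=f+\alpha(\sigma)h$ is stationary at $\sigma$, and on $[0,3]$ its second derivative is at most $1/64-0.4\cos(1)/9<-1/125$. Hence
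$$g_\sigma(\sigma')\le g_\sigma(\sigma)-(\sigma'-\sigma)^2/250\qquad(0\le\sigma'\le3).\tag{14}$$

We define the trajectory by
$$\hat x^t=x^{t-1}+\gamma Kx^{t-1}-n^t,\qquad x^t=x^{t-1}+\gamma K\hat x^t.\tag{15}$$
Here $n^t=0$ unless $N\le t<2N$ for some $N\in\mathcal N$. In that case the only nonzero coordinates of $n^t$ are
$$(\zeta,u_N,p_N)=\frac{\eta\rho_N}N\big(1,\ \xi_t,\ \alpha(t/N)\big),$$
where $\xi_t$ is the unit vector in the direction of $(1+i\omega_N)u_N^{t-1}$. Writing $\chi_t$ for the $\zeta$-coordinate of $n^t$, we get
$$\zeta^t=\lambda\zeta^{t-1}-i\gamma\chi_t,\qquad\lambda=1+i\gamma-\gamma^2,\qquad|\lambda|^2=1-\gamma^2+\gamma^4<1.\tag{16}$$
Let $y^\circ$ have $\zeta=i$ and all other coordinates zero. Let $X$ be the convex hull of $y^\circ$, $x^0$ and the points $x^t,\hat x^t$ for $1\le t\le T$.

**Lemma 5.** *For $1\le t\le T$, the vector $n^t$ is normal to $X$ at $\hat x^t$. Consequently (15) is the run (12) of MP. Moreover, $X$ lies in the ball of radius $2$ about the origin.*

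*Proof.* Fix $N\in\mathcal N$. In this proof we divide $u_N$, $p_N$ and $\zeta$ by $\rho_N$ and drop the subscript $N$.

*The coordinate $u$.* We have $\hat u^s=(1-\eta_s)(1+i\omega)u^{s-1}$. Here $\eta_s=0$ outside $[N,2N)$, and $0\le\eta_s\le2\eta/N$ as long as $|u^{s-1}|\ge1/2$. Thus $u^s=\lambda_su^{s-1}$, where
$$\lambda_s=1+(1-\eta_s)(i\omega-\omega^2),\qquad|\lambda_s|=e^{-1/(8N)}+O(N^{-2}),\qquad\arg\lambda_s=\omega+O(N^{-3/2}).$$
By induction, $|u^s|=f(s/N)+O(1/N)>0.6$ for $s\le3N$, and $|u^s|$ decreases for all $s$. Since $\hat u^s/u^s=(1-\eta_s)(1+i\omega)/\lambda_s$,
$$|\hat u^s|=\Big(1+\frac1{4N}\Big)|u^s|+O\Big(\frac\eta N+\frac1{N^2}\Big),\qquad\arg(\hat u^s/u^s)=O(N^{-3/2}).\tag{17}$$

*The coordinate $p$.* From (15),
$$p^s=e^{i/(3N)}p^{s-1}+O(N^{-2}),\qquad\hat p^s=p^s+O(\eta/N+N^{-2}).$$
Hence $p^s=e^{i(s/(3N)-1)}+O(1/N)$ for $s\le3N$. After time $3N$ the modulus $|p^s|$ decreases.

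Up to time $3N$, the one-step increments of $|u^s|$ and $\operatorname{Re}p^s$ therefore agree with those of $f(s/N)$ and $h(s/N)$ up to $O(N^{-2})$. For $s,t\le3N$, summing them gives
$$\begin{aligned}
|u^s|-|u^t|&=f(s/N)-f(t/N)+O(|s-t|/N^2),\\
\operatorname{Re}(p^s-p^t)&=h(s/N)-h(t/N)+O(|s-t|/N^2).
\end{aligned}\tag{18}$$

*The coordinate $\zeta$.* For all $s$ we have $\chi_s\le\eta\rho_N$. Indeed, $\rho_{N'}\le\rho_N$ for $N'\le N$, while $\rho_{N'}/N'\le1/N\le\rho_N$ for $N'>N$. For $N/4\le s\le3N$ no other scale is active, so $\chi_s\le\eta\rho_N/N$. By the geometric decay in (16), the normalized $\zeta^s$ and $\hat\zeta^s$ are $O(\eta)$ for all $s$, and $O(\eta/N)$ for $N/2\le s\le3N$.

*Normality.* Fix $t\in[N,2N)$ and put $\sigma=t/N$. We must show that $\hat x^t$ maximizes
$$\ell(x)=\operatorname{Re}\zeta+\langle\xi_t,u\rangle+\alpha(\sigma)\operatorname{Re}p$$
over the points that generate $X$. Since $\langle\xi_t,\hat u^t\rangle=|\hat u^t|$, we have
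$$\ell(\hat x^t)=g_\sigma(\sigma)+O(1/N)>0=\ell(y^\circ).$$

Suppose $s<N/2$ or $s>3N$. Using $h(3)=1$ and (14), both $\ell(x^s)$ and $\ell(\hat x^s)$ are at most
$$g_\sigma(\min\{s/N,3\})+O(\eta+1/N)\le g_\sigma(\sigma)-\tfrac1{1000}+O(\eta+1/N).$$
This is less than $\ell(\hat x^t)$ for small $\eta$ and large $N_0$.

Now suppose $N/2\le s\le3N$, and put $k=|s-t|$. The angle from $\xi_t$ to $\hat u^s$ is $\psi=(s-t)\omega+O((k+1)N^{-3/2})$. Combine (14), (17) and (18), and use half of the quadratic term in (14) to absorb the errors $O(k/N^2)$. This gives
$$\begin{aligned}
\ell(x^s)-\ell(\hat x^t)&\le-\frac{k^2}{500N^2}-\frac1{8N}+O\Big(\frac\eta N+\frac1{N^2}\Big),\\
\ell(\hat x^s)-\ell(\hat x^t)&\le-\frac{k^2}{500N^2}-\frac{1-\cos\psi}2+O\Big(\frac\eta N+\frac1{N^2}\Big).
\end{aligned}$$
The first bound is negative for every $k$. The second is negative for $k\ge\sqrt N$ because of its first term. For $1\le k<\sqrt N$ we have $\omega/2\le|\psi|\le1$, so $1-\cos\psi\ge\psi^2/3\ge1/(48N)$, and the bound is again negative. This proves normality.

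It follows that $\Pi_X(\hat x^t+n^t)=\hat x^t$. Since also $x^t\in X$, (15) agrees with (12).

Finally, return to the original units. Along the trajectory, the coordinates $u_N,p_N$ have modulus at most $\rho_N(1+O(1/N_0))$, and $\zeta=O(\eta/N_0)$ by (16). By (13), every generating point of $X$ has squared norm at most $2+O(1/N_0)\le4$. ∎

*Proof of Theorem 4.* Rewrite (16) as
$$(1-\lambda)\zeta^t=\lambda(\zeta^{t-1}-\zeta^t)-i\gamma\chi_t,\qquad\text{where }1-\lambda=-i\gamma(1+i\gamma).$$
Multiply by $w(t)$ and sum by parts. Since $w$ is nondecreasing and $\zeta^t=O(\eta/N_0)$,
$$\operatorname{Re}\sum_{t\le T}w(t)\zeta^t=\frac1{1+\gamma^2}\sum_{t\le T}w(t)\chi_t+O\Big(\frac{\eta\,w(T)}{N_0}\Big).$$
By (13), the error term is $O(\eta\Lambda^4W/N_0)$, while
$$\sum_{t\le T}w(t)\chi_t\ge\eta\sum_{N\in\mathcal N}\rho_Nw(N)=\eta W\sum_{N\in\mathcal N}\rho_N^2\ge\frac{\eta W}2.$$
For large $N_0$ we obtain $\operatorname{Re}\sum_{t\le T}w(t)\zeta^t\ge\eta W/8$. Testing (12) at $y^\circ$ gives
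$$\epsilon_{\rm sad}(\bar z^T)\ge2\langle K\bar x^T,y^\circ\rangle=\frac{2\operatorname{Re}\sum_{t\le T}w(t)\zeta^t}{\sum_{t\le T}w(t)}\ge\frac{\eta W}{4\sum_{t\le T}w(t)}.$$
By the middle inequality in (13), this is at least $c\,\Gamma_w(T)$, with $c$ depending only on $\gamma$ and $\Lambda$. ∎
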